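# Observational Auditing of Label Privacy without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational privacy audits replace injected canaries with the randomness already present in the training labels. Their analyses assume that this randomness is independent across records, which an auditor who does not control the data cannot enforce. We ask which joint label distributions support an audit, and we prove a dichotomy. If the labels can be recovered after a constant fraction of them is randomized, the privacy loss certifiable for randomized response is bounded by a constant, however large its true $\epsilon$. For every other distribution of binary labels, an audit can certify at least $\epsilon\tanh(\epsilon/2)$, and this bound is sharp. If the labels cannot even be recovered from random masking, the full $\epsilon$ is certifiable. We also give an efficient audit that is valid under arbitrary dependence and needs only a leave-one-out label predictor. When each label remains uncertain given the others, it audits randomized response at the optimal rate $n^{-1/2}$.

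## 1 Introduction

A one-run audit turns many guesses about a single trained model into a lower bound on its differential privacy (DP) parameter (Steinke et al., 2023; Mahloujifar et al., 2025). The guesses can be pooled because the auditor tosses an independent coin for each canary. Kalemaj et al. (2025) showed how to audit Label DP without touching the training set. In their game the natural randomness of a label serves as the coin, and the attacker must tell real labels from labels imputed by a proxy model.

This step gives up control over the joint distribution of the coins. Clicks by one user, diagnoses within a family and labels of adjacent nodes in a graph are dependent, even given the features. Under dependence, the game can accuse a mechanism that ignores its input, even with a perfect proxy (Section 4). We therefore ask: *which joint distributions of labels carry enough randomness for an observational audit?*

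Independence turns out to be unnecessary, and high entropy insufficient. The deciding property is whether the labels form an error-correcting code.

**Approach and contributions.** One direction is simple. If the labels survive noise, a mechanism can randomize them, decode them, and then run any algorithm on the result. This mechanism is private, yet on real data it behaves like the algorithm it wraps. Our main result is a converse: if a sufficiently private mechanism imitates randomized response on the label distribution, then a decoder exists.

That converse does not provide a practical test. For this we play the game of Kalemaj et al. one record at a time on a working copy of the labels. After each correct guess, with small probability, we overwrite the real label in the working copy by its counterfactual. This makes the usual binomial likelihood ratio valid under any dependence.

Our results are the following.

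- We characterize the label distributions on which audits of randomized response saturate, and find the exact worst-case loss over all other distributions. We also give a sufficient condition for no loss (Theorem 6).
- We give an audit of $(\epsilon,\delta)$-Label DP that is sound for every label distribution and calls the proxy once per record (Theorem 7).
- We bound its loss for randomized response (Theorem 8) and for general mechanisms (Proposition 9).

## 2 Background and prior work

The analyses of Steinke et al. (2023) and Mahloujifar et al. (2025) use independent secrets. Swanberg et al. (2025) extend them to arbitrary product priors and describe independence as a basic modeling requirement. The observational audits of Kazmi et al. (2024), Kalemaj et al. (2025) and Cebere et al. (2026) account for distribution shift but keep independent records. Keinan et al. (2025) characterize the *mechanisms* that can be audited tightly with independent coins. We fix the mechanism and characterize the *distributions*.

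Dependence is known to break the usual inference guarantees of DP (Kifer and Machanavajjhala, 2011; Humphries et al., 2023). Codes appear in counterexamples of this kind (Rogers et al., 2016). We know of no earlier characterization of auditable distributions, and of no efficient audit of $\epsilon>0$ that is valid under arbitrary dependence and tight for randomized response.

Statistics offers partial remedies. In a sparse Markov random field, one can condition on all labels outside an independent set (Besag, 1974). Exact knockoffs (Candès et al., 2018) would restore independent secret bits, but sampling them from a general unnormalized density takes exponential time (Bates et al., 2021). The Markov chain tests of Besag and Clifford (1989) and their e-values (Dombowsky et al., 2026) need no mixing assumption. They use a chain that preserves the null distribution, which here is known only when $\epsilon=0$.

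Our proofs borrow three ideas. We obtain a spread distribution by maximization, as in Alweiss et al. (2021), and analyze it by a second moment, as in Mossel et al. (2022). We tensorize a one-coordinate inequality, as in the proof of hypercontractivity (Bonami, 1970). Finally, we track the weighted law of a Markov chain, as in dynamic weighting (Wong and Liang, 1997) and annealed importance sampling (Neal, 2001).

## 3 Preliminaries

We condition on all public features and omit them from the notation. Labels lie in $\mathcal Y=\mathbb Z_k$ for a fixed $k\ge2$. The label vector $Y\in\mathcal Y^n$ has an arbitrary distribution $P$. We write $d$ for Hamming distance, $B(y,K)$ for the Hamming ball of radius $K$, and $y_{-i}$ for $y$ without coordinate $i$.

A mechanism $M$ releases $Z\sim M(Y)$. We write $M(z\mid y)$ for its density with respect to a common dominating measure, and write integrals over $z$ as sums.

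**Definition 1 (Label DP).** $M$ is $(\epsilon_0,\delta)$-Label DP if, whenever $d(y,y')=1$,
$$\sum_z\big(M(z\mid y)-e^{\epsilon_0}M(z\mid y')\big)_+\le\delta .$$
We omit $\delta$ when it is zero.

This is the replacement definition. Two-sided simulation-based DP with parameters $(\epsilon_0,\delta)$, for any simulator, implies it with parameters $(2\epsilon_0,(1+e^{\epsilon_0})\delta)$.

Like Kalemaj et al., we measure tightness on randomized response $R_\epsilon$ (Warner, 1965). Independently for each record, it reports the true label with probability $\alpha$ and each other label with probability $\beta$, where
$$\alpha=\frac{e^\epsilon}{e^\epsilon+k-1},\qquad \beta=\frac1{e^\epsilon+k-1}.$$
The Kullback–Leibler divergence between the reports for two different labels is
$$\mathrm{kl}(\epsilon)=\epsilon(\alpha-\beta).$$
For $k=2$, we have $\mathrm{kl}(\epsilon)=\epsilon\tanh(\epsilon/2)\ge\epsilon-0.56$.

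An *observational audit* is a randomized function of $(Y,Z)$ that accepts or rejects a privacy claim. It may depend on $P$, but it does not inspect or rerun $M$.

**Definition 2 (Certifiable privacy loss).** Let $P_n$ be a distribution on $\mathcal Y^n$ for each $n$. A level $\epsilon_0\ge0$ is *certifiable for $R_\epsilon$* if some sequence of audits satisfies both conditions below:

- the probability of rejecting $R_\epsilon$ tends to $1$;
- the largest probability of rejecting an $\epsilon_0$-Label DP mechanism tends to $0$.

Let $\epsilon^*(\epsilon)\in[0,\epsilon]$ be the supremum of the certifiable levels, or $0$ if there are none.

**Definition 3 (Leave-one-out proxy).** Let $q_i(\cdot\mid y_{-i})$ be the law of $Y_i$ given $Y_{-i}=y_{-i}$. A family of kernels $q_i'(\cdot\mid y_{-i})$ is a *proxy with error $\tau$* if, for every audited record $i$,
$$\mathbb E_{Y\sim P}\,\mathrm{TV}\big(q_i(\cdot\mid Y_{-i}),\,q_i'(\cdot\mid Y_{-i})\big)\le\tau .$$

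The kernels $q_i'$ need not be the conditionals of any joint distribution.

## 4 Independent versus dependent labels

In the game of Kalemaj et al., the challenger draws an independent fair bit for each record. Depending on the bit, it displays the real label or an imputed one. The attacker sees all displayed labels and guesses some of the bits. There are two natural ways to impute a dependent label, and both fail.

**Proposition 4.** *Let $M$ be constant. For each imputation rule below, there are distributions $P$ and an attacker that makes $\Theta(n)$ guesses with the stated accuracy.*

1. *If labels are imputed from their exact marginals, the accuracy tends to $1$ in probability.*
2. *If labels are imputed from the exact conditionals $q_i(\cdot\mid Y_{-i})$, the accuracy tends to $k/(k+1)$ in probability.*

*Proof.* For the first rule, let all labels equal one uniformly random class. With probability tending to $1$, this is the most frequent displayed class. Every other displayed label is imputed.

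For the second rule, let $n=rk+1$. Let $P$ be uniform over the vectors in which one class $a^*$ occurs $r+1$ times and all others occur $r$ times. If $Y_i=a^*$, then $q_i$ is uniform. Otherwise $Y_{-i}$ determines $Y_i$.

A record of class $a^*$ therefore displays $a^*$ with probability $\frac12(1+\frac1k)\le\frac34$, while every other class is displayed at least $r$ times. So with probability tending to $1$, the rarest displayed class is $a^*$. The attacker guesses "real" on all records displaying it. By the law of large numbers, its accuracy tends to $1/(1+1/k)$. ∎

The second distribution is merely a dataset that is as balanced as possible. On it, the binomial analysis of Steinke et al. reports a privacy loss approaching $\log k$ for a perfectly private mechanism. Neither example contradicts the theorem of Kalemaj et al., which assumes independent records.

## 5 Which label distributions can be audited

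We first allow the auditor exact knowledge of $P$ and unlimited computation. To *mask at rate $\rho$* is to replace each label by a blank independently with probability $\rho$.

**Definition 5 (Correctable labels).** The sequence $(P_n)$ is *error-correctable* if there are constants $\epsilon',K<\infty$ and randomized decoders that compute $\hat Y\in\mathcal Y^n$ from $R_{\epsilon'}(Y)$ with
$$\limsup_{n\to\infty}\ \Pr[d(\hat Y,Y)\le K]>0 .$$
It is *erasure-correctable* if the same holds for decoders that see $Y$ masked at some constant rate $\rho>0$.

Error-correctable sequences are erasure-correctable, because filling the blanks uniformly at random produces randomized response.

**Theorem 6 (Auditable label distributions).** *Let $(P_n)$ be any sequence of label distributions.*

- **(a)** *If $(P_n)$ is error-correctable with parameter $\epsilon'$, then $\epsilon^*(\epsilon)\le\epsilon'$ for all $\epsilon>0$.*
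- **(b)** *If $(P_n)$ is not error-correctable, then $\epsilon^*(\epsilon)\ge\mathrm{kl}(\epsilon)$ for all $\epsilon>0$.*
- **(c)** *There is a sequence that is not error-correctable and has $\epsilon^*(\epsilon)=\mathrm{kl}(\epsilon)$ for all $\epsilon>0$.*
- **(d)** *If $(P_n)$ is not erasure-correctable, then $\epsilon^*(\epsilon)=\epsilon$ for all $\epsilon>0$.*

The proof is in Appendix A. By (a) and (b), the function $\epsilon^*$ is bounded if and only if the labels are error-correctable. In every other case $\epsilon-\epsilon^*(\epsilon)\to0$ as $\epsilon\to\infty$. No form of dependence produces intermediate growth such as $\epsilon/2$ or $\sqrt\epsilon$.

**Clusters.** Suppose the records form independent clusters of size $r=r(n)$, each sharing one uniform label. If $r=o(\log n)$, the number of fully masked clusters is binomial with mean $\lfloor n/r\rfloor\rho^r\to\infty$. A decoder can only guess their labels, so (d) gives tight auditing. This holds even though, for $r\ge2$, each label is determined by the others. If $r\ge c\log n$, plurality voting recovers all clusters from $R_{\epsilon'}(Y)$ for a large constant $\epsilon'$, so audits saturate.

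**Global constraints.** Suppose $\max_yP_n(y)\le k^{-n}e^{o(n)}$, as for uniformly random balanced labels. Under the uniform distribution, a decoder for masked labels succeeds with probability $e^{-\Omega(n)}$. The same then holds under $P_n$, so auditing is tight. In contrast, labels drawn uniformly from a code of rate $0.99$ and linear distance have 99% of the maximum entropy, and audits saturate.

## 6 Observational label inference with overwriting

We now give an explicit audit that uses only a proxy. Its overwrites act on the auditor's copy of the labels, so the training data and the released model are unchanged.

> **Algorithm 1: Label inference with overwriting**
>
> **Input:** labels $Y$, output $Z$, proxy $q'$, attacker $A$, stake $\lambda\in(0,1)$, number of rounds $m\le n$.
>
> Set $V\leftarrow Y$. For $i=1,\dots,m$:
>
> 1. Draw $U\sim q_i'(\cdot\mid V_{-i})$. If $U=V_i$, go to the next round.
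> 2. Run a fresh copy of $A$ on $i$, $Z$, $V_{-i}$ and the unordered pair $\{V_i,U\}$. It names one element of the pair or abstains.
> 3. If it names $U$, record a wrong guess.
> 4. If it names $V_i$, record a correct guess, and with probability $\lambda/(1+\lambda)$ set $V_i\leftarrow U$.
>
> **Return** the numbers $C_t$ and $F_t$ of correct and wrong guesses in the first $t$ rounds, for all $t\le m$.

The attacker keeps no state between rounds, since it sees the other labels. For a claimed level $\epsilon_0$ with $\lambda e^{\epsilon_0}<1$, define the *wealth*
$$W_t=(1+\lambda)^{C_t}\,(1-\lambda e^{\epsilon_0})^{F_t}.$$
This is a binomial likelihood ratio against the accuracy $e^{\epsilon_0}/(1+e^{\epsilon_0})$.

**Guarantees under arbitrary dependence.** The next theorem makes no assumption on $P$.

**Theorem 7 (Soundness).** *Let $M$ be $(\epsilon_0,\delta)$-Label DP, let the proxy have error $\tau$, and let $\lambda e^{\epsilon_0}<1$. Fix thresholds $w_0=1$ and $w_1,\dots,w_m>0$. For every attacker,*
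$$\Pr[\,W_t\ge w_t\text{ for all }t\le m\,]\ \le\ \frac1{w_m}+\lambda(\delta+2\tau)\sum_{t=0}^{m-1}\frac1{w_t}.\tag{1}$$
*If $\delta=\tau=0$, then $\mathbb E\,W_m\le1$.*

The audit rejects when the event in (1) occurs. If $\delta=\tau=0$, it can simply reject when $W_m\ge1/\gamma$, with false alarm probability at most $\gamma$. The game does not depend on $\epsilon_0$, and $W_t$ is nonincreasing in $\epsilon_0$. For fixed thresholds, the supremum of the rejected levels is therefore a lower confidence bound.

Although the proxy is queried on modified label vectors, it only needs to be accurate on average over real ones.

**Tightness for randomized response.** Growing thresholds prevent $\delta$ and $\tau$ from being multiplied by $m$.

**Theorem 8 (Power).** *Suppose the proxy has error $\tau$ and never gives a label probability above $1-\kappa$, where $\kappa>0$. Let $\gamma\in(0,1)$ and suppose that*
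$$\Delta:=\max\left\{\sqrt{\frac{32\log(2/\gamma^2)}{\kappa\beta m}},\ \frac{16(\delta+2\tau)}{\gamma^2\kappa\alpha}\right\}\le\min(1,\epsilon).$$
*Set $\epsilon_0=\epsilon-\Delta$, $\lambda=\Delta e^{-\epsilon_0}/8$, and $w_t=\gamma e^{\kappa\alpha\lambda\Delta t/4}$ for $t\ge1$. Let the attacker name $Z_i$ if it belongs to the pair, and abstain otherwise.*

*Then the audit rejects any $(\epsilon_0,\delta)$-Label DP mechanism with probability at most $\gamma$, and rejects $R_\epsilon$ with probability at least $1-\gamma$.*

With $m=n$ and fixed $\epsilon,k,\kappa,\gamma$, the loss is $O(n^{-1/2}+\delta+\tau)$. The term $n^{-1/2}$ is necessary for every $P$, including independent labels. Indeed, the Kullback–Leibler divergence between $R_\epsilon$ and $R_{\epsilon-\Delta}$ is at most $\Delta^2/8$ per record. By Pinsker's inequality, the two laws of $(Y,Z)$ are within $\Delta\sqrt n/4$ in total variation.

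**General mechanisms.** Fix the observed pair $(Y,Z)=(y,z)$. Let $c_i(v)$ and $f_i(v)$ be the probabilities of a correct and a wrong guess in round $i$ when the working copy is $v$. Let $I_{ij}$ bound the change in each of them when coordinate $j$ of $v$ changes.

**Proposition 9.** *Suppose $\sum_{i>j}I_{ij}\le I$ for all $j$, and*
$$\frac1m\sum_{i\le m}\big(c_i(y)-e^{\epsilon_0}f_i(y)\big)\ge\sigma>0 .$$
*With $\lambda=\sigma e^{-2\epsilon_0}/(8(1+I))$,*
$$\mathbb E[\,1/W_m\mid y,z\,]\le\exp\left(-\frac{m\sigma^2e^{-2\epsilon_0}}{16(1+I)}\right).$$

The attack's leave-one-out success on the unmodified labels thus determines the power of the pure DP audit. By Markov's inequality, a margin $\sigma$ of order $e^{\epsilon_0}\sqrt{(1+I)\log(1/\gamma)/m}$ gives $W_m\ge1/\gamma$ with probability at least $1-\gamma$. The proofs for this section are in Appendix B.

## 7 Discussion

Observational auditing does not need independent labels. For randomized response, error correction is the only obstruction that can cost more than $\epsilon-\mathrm{kl}(\epsilon)$.

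The results have limits. Theorem 6 concerns pure DP, assumes that $P$ is known, and obtains its audits from a minimax argument. Algorithm 1 is efficient, but it makes no guesses when an exact proxy can determine each label from the others. It also needs a known bound $\tau$, as in the independent case, and we have not evaluated it on trained models. Finally, Theorem 6(d) is only a sufficient condition. Characterizing exactly when $\epsilon^*(\epsilon)=\epsilon$ remains open.

## Appendix A: Auditable label distributions

In this appendix we prove Theorem 6. We first remove the audit from the problem. Outputs outside $\mathcal Y^n$ can be merged into one symbol $\bot$ by post-processing, so it suffices to consider mechanisms with outputs in $\mathcal Y^n\cup\{\bot\}$. Define the *overlaps*
$$\omega_M(y)=\sum_{z\in\mathcal Y^n}\min\{M(z\mid y),R_\epsilon(z\mid y)\},\qquad \Omega_n(\epsilon_0,\epsilon)=\max_M\ \mathbb E_{Y\sim P_n}\,\omega_M(Y),$$
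where the maximum is over $\epsilon_0$-Label DP mechanisms. Note that $\Omega_n$ is nondecreasing in $\epsilon_0$.

**Lemma 10.** *The level $\epsilon_0$ is certifiable for $R_\epsilon$ if and only if $\Omega_n(\epsilon_0,\epsilon)\to0$.*

*Proof.* Audits and $\epsilon_0$-Label DP mechanisms each form a compact convex set. The sum of the two error probabilities is affine in each argument. For fixed $M$, its minimum over audits is $\mathbb E\,\omega_M(Y)$. By the minimax theorem, the best worst-case sum of errors is $\Omega_n$. ∎

### A.1 Decoders limit audits

*Proof of Theorem 6(a).* Let $M$ apply $R_{\epsilon'}$, then the decoder, and then $R_\epsilon$. By post-processing, $M$ is $\epsilon'$-Label DP. Group privacy of $R_\epsilon$ gives
$$M(z\mid y)\ge e^{-K\epsilon}\,\Pr[d(\hat Y,y)\le K\mid Y=y]\;R_\epsilon(z\mid y).$$
Hence $\Omega_n(\epsilon',\epsilon)\ge e^{-K\epsilon}\Pr[d(\hat Y,Y)\le K]$, which does not tend to zero. ∎

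### A.2 Imitation yields a decoder

Fix $0\le\epsilon_0<\mathrm{kl}(\epsilon)$ and put
$$\eta=\frac{\mathrm{kl}(\epsilon)-\epsilon_0}3,\qquad s=\frac{\eta e^{-\epsilon}}{2k}<1 .$$
Call a distribution $\pi$ on $\mathcal Y^n$ *spread around $u$* if, for every $T\subseteq[n]$,
$$\pi\{y:\ y_i\ne u_i\text{ for all }i\in T\}\le(ks)^{|T|}.$$
A private mechanism cannot imitate $R_\epsilon$ on the distant points of a spread distribution.

**Lemma 11.** *Let $M$ be $\epsilon_0$-Label DP and let $\pi$ be spread around $u$. For every $K\ge1$,*
$$\mathbb E_{y\sim\pi}\big[\omega_M(y)\,\mathbf 1\{d(y,u)>K\}\big]\le\zeta(K):=\frac{\epsilon^2}{\eta^2K}+2e^{-\eta K/2}.$$

*Proof.* Define
$$L_y(z)=\frac{R_\epsilon(z\mid y)}{R_\epsilon(z\mid u)},\qquad \bar L=\mathbb E_{y'\sim\pi}L_{y'},\qquad S(y)=\{i:y_i\ne u_i\}.$$
Fix $y$ with $\ell=|S(y)|>K$, and draw $Z\sim R_\epsilon(y)$.

The variable $\log L_y(Z)$ is a sum of $\ell$ independent terms in $[-\epsilon,\epsilon]$, each with mean $\mathrm{kl}(\epsilon)$. By Chebyshev's inequality,
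$$\Pr\big[L_y(Z)<e^{(\mathrm{kl}(\epsilon)-\eta)\ell}\big]\le\frac{\epsilon^2}{\eta^2K}.\tag{2}$$

For fixed $y'$, the expectation $\mathbb E\,L_{y'}(Z)$ is a product over coordinates. A factor equals $1$ if $y_i=u_i$ or $y_i'=u_i$, and is at most $e^\epsilon$ otherwise. Therefore
$$\mathbb E\,\bar L(Z)\le\mathbb E_{y'}\,e^{\epsilon|S(y)\cap S(y')|}=\sum_{T\subseteq S(y)}(e^\epsilon-1)^{|T|}\Pr_{y'}[T\subseteq S(y')]\le(1+e^\epsilon ks)^\ell\le e^{\eta\ell/2}.$$
By Markov's inequality,
$$\Pr\big[\bar L(Z)>e^{\eta\ell}\big]\le e^{-\eta K/2}.\tag{3}$$

If $z$ lies outside the events in (2) and (3), then $L_y(z)/\bar L(z)\ge e^{(\epsilon_0+\eta)\ell}$. For such $z$, group privacy gives
$$M(z\mid y)\le e^{\epsilon_0\ell}M(z\mid u)\le e^{-\eta K}M(z\mid u)\,\frac{L_y(z)}{\bar L(z)}.$$
Bound the minimum in $\omega_M(y)$ by $R_\epsilon$ on the two events, and by $M$ elsewhere:
$$\omega_M(y)\le\frac{\epsilon^2}{\eta^2K}+e^{-\eta K/2}+e^{-\eta K}\sum_{z\in\mathcal Y^n}M(z\mid u)\frac{L_y(z)}{\bar L(z)}.$$
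The last sum has mean at most $1$ over $y\sim\pi$, which proves the lemma. ∎

*Proof of Theorem 6(b).* Suppose $\epsilon_0<\mathrm{kl}(\epsilon)$ is not certifiable. By Lemma 10, there is $c>0$ such that, for infinitely many $n$, some $\epsilon_0$-Label DP mechanism has $\mathbb E\,\omega_M(Y)\ge2c$. Fix such an $n$ and write $P=P_n$. Since $\omega_M\le1$, the set
$$G=\{y:\ P(y)>0,\ \omega_M(y)\ge c\}$$
has $P(G)\ge c$. Choose an integer $K$ with $\zeta(K)\le c/2$.

*Step 1: weights with bounded local mass.* For $y\in G$, let
$$\psi(y)=\frac{P(y)}{P(B(y,2K))}\in(0,1].$$
If $y\in B(u,K)$, then $B(u,K)\subseteq B(y,2K)$. Hence, for every $u$,
$$\sum_{y\in G\cap B(u,K)}\psi(y)\le1.\tag{4}$$

*Step 2: a packing bound.* Define $\Phi(u)=\sum_{y\in G}\psi(y)s^{d(y,u)}$. Let $u$ maximize $\Phi$ over all of $\mathcal Y^n$, and let $\pi(y)=\psi(y)s^{d(y,u)}/\Phi(u)$ for $y\in G$.

Suppose $u'$ differs from $u$ exactly on $T$. Every $y$ that agrees with $u'$ on $T$ satisfies $d(y,u)=d(y,u')+|T|$. Thus
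$$\pi\{y:\ y_T=u'_T\}\le s^{|T|}\,\frac{\Phi(u')}{\Phi(u)}\le s^{|T|}.$$
There are $(k-1)^{|T|}$ choices of $u'$, so $\pi$ is spread around $u$.

Since $\omega_M\ge c$ on $G$, Lemma 11 gives $\pi(B(u,K))\ge1/2$. By (4), $\pi(B(u,K))\le1/\Phi(u)$. So $\Phi(u)\le2$, and by maximality
$$\Phi(v)\le2\quad\text{for all }v\in\mathcal Y^n.\tag{5}$$

*Step 3: the decoder.* Choose $\epsilon'$ so large that
$$\frac{2e^{\epsilon'/2}+k-2}{e^{\epsilon'}+k-1}\le s .$$
The left side is the Bhattacharyya coefficient between the reports of $R_{\epsilon'}$ for two different labels. Hence, for $Z\sim R_{\epsilon'}(v)$,
$$\Pr\big[R_{\epsilon'}(Z\mid v')\ge R_{\epsilon'}(Z\mid v)\big]\le\sum_z\sqrt{R_{\epsilon'}(z\mid v)R_{\epsilon'}(z\mid v')}\le s^{d(v,v')}.$$

The decoder builds a codebook by including each $v\in G$ independently with probability $\psi(v)/4$. It returns a codeword of maximum likelihood, or an arbitrary vector if the codebook is empty.

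Suppose the input is $R_{\epsilon'}(v)$ with $v\in G$. Given that $v$ is in the codebook, a union bound and (5) show that the decoder errs with probability at most $\Phi(v)/4\le1/2$. So it returns $v$ with probability at least $\psi(v)/8$.

By group privacy, on input $R_{\epsilon'}(y)$ with $y\in B(v,2K)$, it returns $v$ with probability at least $e^{-2K\epsilon'}\psi(v)/8$. Summing over $v$ and $y$,
$$\Pr[d(\hat Y,Y)\le2K]\ge\frac{e^{-2K\epsilon'}}8\sum_{v\in G}\psi(v)P(B(v,2K))=\frac{e^{-2K\epsilon'}}8P(G)\ge\frac{c\,e^{-2K\epsilon'}}8 .$$
None of $c$, $K$ and $\epsilon'$ depends on $n$. Hence $(P_n)$ is error-correctable. ∎

### A.3 Sharpness

*Proof of Theorem 6(c).* For $n\ge2$, let $\ell=\lceil\sqrt{\log n}\,\rceil$ and $J=\lfloor n/\ell\rfloor$. Let $y^1,\dots,y^J$ be the indicator vectors of disjoint blocks of size $\ell$, and let $P_n$ be uniform on them. Their pairwise distance is $2\ell$.

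Fix $\epsilon'$ and $K$. For large $n$, the balls $B(y^j,K)$ are disjoint. Comparing each input $y^j$ with the input $0$ by group privacy shows that any decoder succeeds with probability at most $e^{\epsilon'\ell}/J\to0$. So $(P_n)$ is not error-correctable, and (b) gives $\epsilon^*(\epsilon)\ge\mathrm{kl}(\epsilon)$.

Now fix $\epsilon_0>\mathrm{kl}(\epsilon)$. Let $L_j(z)=R_\epsilon(z\mid y^j)/R_\epsilon(z\mid0)$, and let $\tilde L_j$ be $L_j$ clipped to $[1,e^{\epsilon_0\ell}]$. Define
$$h(z\mid y)=R_\epsilon(z\mid0)\,\max_j\ \tilde L_j(z)^{(1-d(y,y^j)/\ell)_+}.$$
Changing one label changes $\log h$ by at most $\epsilon_0$. For each $y$, at most one exponent is positive. Since $\tilde L_j\le1+L_j$, it follows that $\sum_zh(z\mid y)\le2$.

Put $c=(1-e^{-\epsilon_0})/2$. Let $M$ output $z$ with probability $c\,h(z\mid y)$, and $\bot$ otherwise. The probability of $\bot$ always lies in $[e^{-\epsilon_0},1]$, so $M$ is $\epsilon_0$-Label DP.

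Whenever $L_j(z)\le e^{\epsilon_0\ell}$, we have $h(z\mid y^j)\ge R_\epsilon(z\mid y^j)$. By the law of large numbers, this event has probability tending to $1$ under $R_\epsilon(y^j)$. Hence $\liminf_n\Omega_n(\epsilon_0,\epsilon)\ge c$, and $\epsilon_0$ is not certifiable. ∎

### A.4 Masking and tight auditing

Fix $0\le\epsilon_0<\epsilon$ and put
$$\Delta=\epsilon-\epsilon_0,\qquad\vartheta=e^{-\Delta/4},\qquad\rho=\frac{\beta\min(\Delta,1)}6 .$$
Write $R_\epsilon(y)=y+N$ in $\mathbb Z_k^n$, where $N\sim R_\epsilon(0)$. Couple $N$ with a mask $H\in\{0,1\}^n$ so that the pairs $(N_i,H_i)$ are independent, $\Pr[H_i=1]=\rho$, and $N_i=0$ whenever $H_i=1$. This is possible because $\rho\le\alpha$.

Let $|v|$ be the number of nonzero coordinates of $v$. For $g:\mathcal Y^n\to[0,\infty)$, define
$$(\mathcal Tg)(h)=\max_{v:\ \mathrm{supp}(v)\subseteq\mathrm{supp}(h)}\ \vartheta^{|v|}\ \mathbb E[\,g(N+v)\mid H=h\,].$$

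**Lemma 12.** *For every such $g$, $\ \mathbb E\,(\mathcal Tg)(H)^2\le\mathbb E\,g(N)^2$.*

*Proof.* First let $n=1$, and let $a$ maximize $g$ over the nonzero labels. Then
$$\mathbb E\,g(N)^2-\mathbb E\,(\mathcal Tg)(H)^2=(1-\rho)\operatorname{Var}(g(N)\mid H=0)-\rho\big(\vartheta^2g(a)^2-g(0)^2\big)_+ .\tag{6}$$
The events $\{N=0,H=0\}$ and $\{N=a,H=0\}$ have probabilities $\alpha-\rho\ge\beta/2$ and $\beta$. So the variance term in (6) is at least
$$\min_x\Big[\tfrac\beta2\big(g(0)-x\big)^2+\beta\big(g(a)-x\big)^2\Big]=\tfrac\beta3\big(g(a)-g(0)\big)^2 .$$
For the other term, completing the square gives
$$\vartheta^2g(a)^2-g(0)^2\le\frac{\vartheta^2}{1-\vartheta^2}\big(g(a)-g(0)\big)^2\le\frac2\Delta\big(g(a)-g(0)\big)^2 .$$
Since $2\rho/\Delta\le\beta/3$, the difference (6) is nonnegative.

For general $n$, let $\mathcal T_i$ apply the one-coordinate operator to coordinate $i$, turning a noise argument into a mask argument. For each admissible $v$, the expression inside the maximum is a composition of $n$ positive linear one-coordinate maps. The $i$th of these is bounded pointwise by $\mathcal T_i$. Hence $\mathcal Tg\le\mathcal T_1\cdots\mathcal T_ng$ pointwise.

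By the case $n=1$ and Fubini's theorem, no $\mathcal T_i$ increases the $L^2$ norm under the product of the coordinate marginals. The lemma follows. ∎

**Lemma 13.** *Mask $Y\sim P$ at rate $\rho$, and draw $Y'$ from the conditional law of $Y$ given the masked vector. Every $\epsilon_0$-Label DP mechanism satisfies*
$$\big(\mathbb E\,\omega_M(Y)\big)^2\le\mathbb E\,e^{-\Delta\,d(Y,Y')/2}.$$

*Proof.* Take $(N,H)$ independent of $Y$, and use $H$ as the mask. Given $H$, the pair $(Y,Y')$ is independent of $N$, and $Y'$ has law $P$. In particular, $Y'$ is independent of $H$. Define
$$g_y(\xi)=\sqrt{\frac{M(y+\xi\mid y)}{R_\epsilon(\xi\mid0)}} .$$
Then $\mathbb E\,g_y(N)^2\le1$ for every $y$. Since a minimum is at most a geometric mean, $\mathbb E\,\omega_M(Y)\le\mathbb E\,g_Y(N)$.

Let $v=Y-Y'$. It is supported on masked coordinates, where $N$ vanishes, so
$$R_\epsilon(N+v\mid0)=e^{-\epsilon|v|}R_\epsilon(N\mid0).$$
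Also $Y+N=Y'+(N+v)$, so group privacy gives
$$M(Y+N\mid Y)\le e^{\epsilon_0|v|}\,M(Y'+N+v\mid Y').$$
Together these yield $g_Y(N)\le\vartheta^{2|v|}g_{Y'}(N+v)$. Average over $N$ given $(H,Y,Y')$, and apply the Cauchy–Schwarz inequality:
$$\mathbb E\,g_Y(N)\le\mathbb E\big[\vartheta^{|v|}(\mathcal Tg_{Y'})(H)\big]\le\big(\mathbb E\,\vartheta^{2|v|}\big)^{1/2}\big(\mathbb E\,(\mathcal Tg_{Y'})(H)^2\big)^{1/2}.$$
The last factor is at most $1$ by Lemma 12, because $Y'$ and $H$ are independent. ∎

*Proof of Theorem 6(d).* The vector $Y'$ is the output of a decoder that sees only the masked labels. If $(P_n)$ is not erasure-correctable, then $d(Y,Y')\to\infty$ in probability. Lemma 13 gives $\Omega_n(\epsilon_0,\epsilon)\to0$ for every $\epsilon_0<\epsilon$, and Lemma 10 completes the proof. ∎

## Appendix B: Analysis of the overwriting game

### B.1 Soundness

*Proof of Theorem 7.* Let $\mu(y,z)=P(y)M(z\mid y)$. We show that the law of $(V,Z)$, weighted by the wealth, stays below $\mu$ until an unlikely event occurs.

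Fix a round $i$ and a value of $(y_{-i},z)$. Abbreviate $\mu(a)=\mu((y_{-i},a),z)$, and define $q(a)$, $q'(a)$ and $M(z\mid a)$ likewise. For $a\ne b$, let $A(a,b)$ be the probability that the attacker names $a$ when shown $\{a,b\}$. Put
$$J(a,b)=\mu(a)q'(b),\qquad X(a,b)=\big(J(a,b)-e^{\epsilon_0}J(b,a)\big)_+ .$$
For the analysis only, *flag* an overwrite of $a$ by $b$ with probability $X(a,b)/J(a,b)$, where $0/0=0$. Let $\nu_t$ be the density of the measure
$$\mathcal E\ \mapsto\ \mathbb E\big[W_t\,\mathbf 1\{\text{no flag in rounds }1,\dots,t,\text{ and }(V,Z)\in\mathcal E\text{ after round }t\}\big].$$

*Step 1: $\nu_t\le\mu$ for all $t$.* We have $\nu_0=\mu$. Since the attacker keeps no state, $\nu_i=\nu_{i-1}Q_i$ for a nonnegative kernel $Q_i$ that changes only coordinate $i$. By induction, it suffices to show that $\mu Q_i\le\mu$.

A correct guess multiplies the wealth by $1+\lambda$ and causes an overwrite with probability $\lambda/(1+\lambda)$. It therefore leaves weight $1$ on the current label and sends weight $\lambda$ to the counterfactual, of which the flagged part is discarded. A wrong guess leaves weight $1-\lambda e^{\epsilon_0}$ on the current label. Thus
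$$\begin{aligned}
(\mu Q_i)(b)&=\mu(b)-\lambda e^{\epsilon_0}\sum_{a\ne b}J(b,a)A(a,b)+\lambda\sum_{a\ne b}\big(J(a,b)-X(a,b)\big)A(a,b)\\
&\le\mu(b),
\end{aligned}$$
because $J(a,b)-X(a,b)\le e^{\epsilon_0}J(b,a)$.

*Step 2: flags have small mass.* Let $r(a,b)=\min\{q(a)q'(b),\,q(b)q'(a)\}$. Since $\mu(a)=P(y_{-i})q(a)M(z\mid a)$,
$$X(a,b)\le P(y_{-i})\Big[\big(q(a)q'(b)-r(a,b)\big)M(z\mid a)+r(a,b)\big(M(z\mid a)-e^{\epsilon_0}M(z\mid b)\big)_+\Big].$$
Sum the bracket over $z$ and over $a\ne b$. The first term contributes
$$\mathrm{TV}(q\otimes q',\,q'\otimes q)\le2\,\mathrm{TV}(q,q'),$$
and the second contributes at most $\delta$. Summing over $y_{-i}$ gives
$$\sum_{y_{-i},z}\ \sum_{a\ne b}X(a,b)\le\delta+2\tau .$$
An overwrite follows a correct guess with probability at most $\lambda$. Together with Step 1, this shows that
$$\mathbb E\big[W_{i-1}\mathbf 1\{\text{the first flag is in round }i\}\big]\le\lambda(\delta+2\tau).\tag{7}$$

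*Step 3: conclusion.* By Step 1 and Markov's inequality, the probability that there is no flag and $W_m\ge w_m$ is at most $1/w_m$. By (7), the probability that the first flag is in round $i$ and $W_{i-1}\ge w_{i-1}$ is at most $\lambda(\delta+2\tau)/w_{i-1}$. Adding these bounds proves (1).

If $\delta=\tau=0$, then (7) and the positivity of the wealth show that almost surely no flag occurs. In that case $\mathbb E\,W_m=\sum_{y,z}\nu_m(y,z)\le1$. ∎

### B.2 Randomized response

*Proof of Theorem 8.* Let $M=R_\epsilon$. Condition on $Y$, on $Z_1,\dots,Z_{i-1}$, and on the first $i-1$ rounds. Then $V_i=Y_i$, and $Z_i$ is a fresh randomized response to $Y_i$.

The event $U\ne V_i$ has some conditional probability $p_i\ge\kappa$. The guess is correct with probability $p_i\alpha$ and wrong with probability $p_i\beta$. Since $\beta e^{\epsilon_0}=\alpha e^{-\Delta}$, the conditional mean of $W_{i-1}/W_i$ is
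$$1-p_i\alpha\lambda\left[\frac1{1+\lambda}-\frac{e^{-\Delta}}{1-\Delta/8}\right].$$
For $\Delta\le1$, we have
$$\frac1{1+\lambda}\ge1-\frac\Delta8,\qquad\frac{e^{-\Delta}}{1-\Delta/8}\le\frac{1-\Delta/2}{1-\Delta/8}\le1-\frac{3\Delta}8 .$$
So the conditional mean is at most $e^{-g}$, where $g=\kappa\alpha\lambda\Delta/4$. Hence $e^{gt}/W_t$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $1/\gamma$ with probability at most $\gamma$. The audit therefore rejects $R_\epsilon$ with probability at least $1-\gamma$.

For the false alarm probability, note that $\kappa\beta\Delta^2/32\le g\le1$ and $\sum_{t\ge0}e^{-gt}\le2/g$. By the choice of $\Delta$, the right side of (1) is at most
$$\frac{e^{-gm}}\gamma+\frac{8(\delta+2\tau)}{\gamma\kappa\alpha\Delta}\le\frac\gamma2+\frac\gamma2 .$$
This completes the proof. ∎

### B.3 General mechanisms

*Proof of Proposition 9.* Put $\theta=\lambda e^{\epsilon_0}$. Since $\sigma\le1$, we have $\lambda\le\theta\le1/2$ and $2\theta I\le1$.

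Let $O_i$ indicate an overwrite in round $i$. Write $c_i$ and $f_i$ for the guess probabilities at the working copy entering round $i$, and put $\sigma_i=c_i-e^{\epsilon_0}f_i$. An overwrite in round $j<i$ changes $\sigma_i$ by at most $2e^{\epsilon_0}I_{ij}$. Therefore, on every run,
$$\lambda\sum_i\sigma_i+2\theta I\sum_jO_j\ge m\lambda\sigma.\tag{8}$$

Using $e^x-1\le2x$ on $[0,1]$, the conditional mean of $(W_{i-1}/W_i)\,e^{2\theta IO_i}$ given the past is at most
$$1+c_i\big(-\lambda+\lambda^2+4\lambda\theta I\big)+f_i\big(\theta+2\theta^2\big)\le\exp\big(-\lambda\sigma_i+4\theta^2(1+I)\big).$$
Iterating over the rounds gives
$$\mathbb E\Big[\frac1{W_m}\exp\Big(\lambda\sum_i\sigma_i+2\theta I\sum_jO_j\Big)\Big]\le e^{4m\theta^2(1+I)}.$$
By (8), $\mathbb E[1/W_m]\le\exp\big(-m\lambda\sigma+4m\theta^2(1+I)\big)$. Substituting the value of $\lambda$ gives the stated bound. ∎
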